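# Multi-stage Optimal Sampling in Planar Hidden Markov Random Fields: an Approximability Threshold at log log n Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restoring an occurrence map from a limited number of noisy observations requires deciding where to observe. In a Hidden Markov Random Field (HMRF) this decision is hard even when the sample is chosen at once, and surveys in several stages are planned with heuristics. This article determines when such surveys can be planned almost optimally, for binary HMRFs on planar graphs of bounded degree and the expected fraction of correctly restored sites. The answer changes at $\log_2\log_2 n$ stages, where $n$ is the number of sites. We give: i) an approximation scheme which, with one additional stage and the same budget, comes within $\varepsilon$ of the best $r$-stage policy, for arbitrary potentials and any budget proportional to $n$; it is polynomial for fixed $r$ and subexponential whenever $\log_2\log_2 n-r\to\infty$; ii) square grids on which $\log_2\log_2 n-O(1)$ stages suffice to restore 99% of the map, while no polynomial-time policy restores 51% unless NP = RP.

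## 1 INTRODUCTION

Peyrard, Sabbadin and Niaz [18] formulated the choice of a sample in an HMRF as a decision problem, with the restoration of presence/absence maps on a grid as its application. They proved hardness results on general graphs, tested two heuristics, and proposed to study adaptive policies, which choose each part of the sample in view of earlier outputs. Later work developed such policies for the *Maximum Posterior Marginals* (MPM) criterion [4, 19], without performance guarantees. Can a nearly optimal policy for a map be computed efficiently?

The usual approach on a grid is to cut it into small blocks. Here the cut sites cannot be observed exactly, and correlations may extend over the whole map. An adaptive policy may also use one region to decide where to look in another. We show that the range of this last effect is governed by the number of stages. A block of side $\ell$ interacts with its exterior through $O(\ell)$ bits, and a small random pilot sample makes these bits irrelevant to most sub-blocks of side well below $\sqrt\ell$. Each stage can therefore at most square the scale at which one has to plan. Conversely, there are fields in which each stage does square it.

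Section 2 defines the problem and states the resulting threshold. Section 3 proves inapproximability at the threshold, and Section 4 gives the approximation scheme below it. Related work is discussed in Section 5.

## 2 MULTI-STAGE SAMPLING FOR HMRF RESTORATION

### 2.1 Hidden Markov Random Fields

Let $G=(V,E)$ have $n$ vertices, called sites. The hidden map $X\in\{0,1\}^V$ has law $P(x)\propto\prod_c\psi_c(x_c)$, where $c$ ranges over the cliques of $G$ and the potentials are positive. Given $X$, the observations $Y_i\in\{0,1\}$ are independent, with laws $\theta_i(\cdot|X_i)$. All parameters are rational. As in [18], each site has a single observation, which is revealed when the site is visited.

**Definition 1 (Informative observations)** *The HMRF is $\alpha$-informative if $|\theta_i(1|1)-\theta_i(1|0)|\ge\alpha$ for all $i$.*

When there are no false positives, $\theta_i(1|0)=0$, and the condition bounds the *detection probability* $\theta_i(1|1)$ from below.

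### 2.2 Multi-stage sample optimisation

**Definition 2 (Policy and MPM value)** *An $r$-stage policy $\pi$ with budget $K$ successively chooses $r$ sets of sites, each in view of the observations on the earlier ones. It never visits more than $K$ sites in total, and ends by returning a map $\hat x$. It may be randomised. Its value is*
$$U(\pi)=\frac1n\sum_{i\in V}P(\hat x_i=X_i).$$
*The largest such value is denoted by $U_r^*(K)$.*

Static sampling is the case $r=1$, and random guessing has value $1/2$. An algorithm receives the instance and executes a policy. Its running time includes both the choice of the sites and the restoration. We write $\log$ for $\log_2$.

**Theorem 1 (Approximability threshold)**

*(a) For all $\varepsilon,\alpha>0$ and $\Delta$, there are a constant $C$ and an algorithm with the following property. Given $r\ge1$, an $\alpha$-informative HMRF on a planar graph of maximum degree $\Delta$, and $K\ge\varepsilon n$, it executes an $(r+1)$-stage policy with budget $K$ and value at least $U_r^*(K)-\varepsilon$. Its running time is $\exp(C^{2^r})$ times a fixed polynomial in the input size.*

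*(b) For all $\varepsilon>0$ and $r_0\ge0$, there are $p,\beta>0$ and a family of instances on square grids, with no false positives, detection probabilities in $\{p,1\}$ and $K\ge\beta n$, such that*
$$U_r^*(K)\ge1-\varepsilon\quad\text{for } r=\lfloor\log\log n-r_0\rfloor .$$
*Unless NP = RP, no polynomial-time algorithm with budget $K$ has value at least $1/2+\varepsilon$ on all of them, whatever its number of stages. Under the randomised Exponential Time Hypothesis, the same holds for time $2^{n^{o(1)}}$.*

This hypothesis states that 3-SAT on $m$ variables has no randomised $2^{o(m)}$-time algorithm. The factor in (a) is $2^{n^{o(1)}}$ whenever $\log\log n-r(n)\to\infty$. By (b), such a running time is excluded whenever this difference is bounded above.

## 3 COMPUTATIONAL COMPLEXITY AT THE THRESHOLD

This section proves Theorem 1(b). Almost all sites will be copies of *payload* bits, encrypted by a tree of keys. Each key tells the sampler where to look for the keys below it, and the top key encodes the answer to an NP-hard question.

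### 3.1 A hierarchy of keys

We use Spielman's codes, which have constant rate and relative distance and are encoded by XOR circuits of linear size [20]. Transposition preserves linear size. After padding, this gives $\delta\in(0,1)$ and a power of two $C_0$ with the following property. For every power of two $P$, one can construct in polynomial time a $P\times C_0P$ matrix $\mathbf G_P$ over $\mathbb F_2$ such that:

- the map $z\mapsto\mathbf G_Pz$ has a circuit of size $O(P)$;
- $\mathbf G_P$ keeps rank $P$ when at most a fraction $\delta$ of its columns is deleted.

We will fix a large integer $h$, then a large power of two $\Gamma$, then a small $p$. Put
$$N_j=2^{j+h},\quad a_j=N_j^2,\quad M_j=\Gamma^{2^j+2},\quad P_j=M_ja_{j-1},\quad q_j=C_0N_j^2a_{j-1}.$$
Consider a tree with its leaves at level 0 and its root at level $J\ge1$, in which a node of level $j\ge1$ has $M_j$ children.

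**Tables.** Each leaf owns $q_1$ fair bits. The table of a node is the concatenation of those of its leaves, and $T$ is the length of the root's table. At level $j\ge1$, the table is cut into $M_jq_j$ equal intervals, called *sectors*. Sectors of level 1 are single bits. Since $q_{j+1}=16q_j$ divides $M_jq_j$, every higher sector is a union of sectors of one child. The sectors of a node are grouped into $N_j^2$ *rows* of $C_0P_j$ sectors, indexed by $(u,d)\in[N_j]^2$. The *word* of a row is the vector of the parities of its sectors.

**Keys.** Every node of level $j<J$ has an independent uniform key of $a_j$ bits. The payload bit of a leaf is the first bit of its key. For $j\ge1$, the first $N_j\log N_j$ bits of a key specify $d_1,\dots,d_{N_j}\in[N_j]$, and the node *selects* the rows $(u,d_u)$. The root selects the rows $(u,d^*)$, for a single index $d^*$ defined below.

**Ciphertexts.** The *pad* of a node of level $j\ge1$ is $\mathbf G_{P_j}$ applied to the XOR of the words of its selected rows. Its *ciphertext* is the XOR of its pad with the concatenated keys of its children.

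**The root.** Let $\phi$ be a formula of size at most $M_J$ with a unique satisfying assignment $w^*$. We are also given a list of at most $N_J$ distinct strings of equal length, one of which is a prefix of $w^*$. The index of that string is $d^*$.

We compute all of this with one circuit per node. A node sends sector parities up, and sends keys and ciphertext bits down. Each child receives its own part of the ciphertext and an even share of the ciphertext bits which its parent received. By induction, a node of level $j$ receives at most $2a_j$ ciphertext bits, so at most $2a_0$ end in each leaf. The root draws an assignment $w$, computes the matching index in the list (1 if there is none), and sends $\phi(w)$ down to one leaf. We condition on $\phi(w)=1$.

A node of level $j\ge1$ has $M_j2^{O(j)}$ gates and $2^{O(j)}$ wires to each child. The constants depend on $h$ but not on $\Gamma$.

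### 3.2 Hiding the hierarchy in a grid

The circuits will be made of observable sites, so their wires need protection.

A *drawing* places at most one gate in each cell of a square array. Wires join adjacent cells, with at most one wire per side. A gate is either a source of a fair bit or a deterministic gate with at most two inputs and two outputs. Pieces of wire, forks and crossings count as gates. An *evaluation* is an assignment to the wires consistent with all gates.

A *sharing* of a bit consists of five bits whose XOR is that bit. We use the construction of Ishai, Sahai and Wagner [11] for two probes. For each deterministic gate it gives a randomised circuit, the *core*, which maps sharings of the inputs to sharings of the outputs. On independent uniform input sharings, each output sharing is uniform, and the joint law of any two wires does not depend on the shared bits.

A *refresh* runs five shares along parallel tracks. Between each two neighbouring tracks, a fresh bit is XORed into both. It needs no crossing, and it turns any sharing into a uniform sharing of the same bit.

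The *tile* of a deterministic gate is its core, with a separate refresh on every input and output. The tile of a source consists of five sources, without crossings. Draw all tiles in $c\times c$ cells, with standard terminal positions and with the refreshes apart from the core and from each other.

Suppose that a circuit consists of drawn gates and of undrawn *parts*. *Masking* replaces every drawn gate by its tile. Wherever a part is wired to a drawn gate, it receives a decoder (an XOR) or an encoder (which makes a uniform sharing from four sources).

**Proposition 1 (Masking)** *Every evaluation of the old circuit has the same number of extensions to the masked one. Fix a set of leaking gates of the masked circuit. Say that an old gate leaks if its tile contains at least two of them, and that a part leaks if it contains at least one. Given the old evaluation, the values at the new leaking gates in a uniform extension can be sampled in polynomial time, using only the values at the old leaking gates and parts.*

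**Proof:** Call *outer* the sharings which replace the old wires. Because of the output refreshes, all choices of outer sharings which encode an evaluation have equally many extensions in each tile. This proves the first claim. It also shows that, given the old evaluation, the outer sharings are independent and uniform, and that the interiors of the tiles are independent given these sharings.

Consider a tile with exactly one leaking gate. Suppose first that this gate is in the core. Given the old evaluation, the refreshes make the core independent of the outer sharings. The gate reveals a function of at most two wires, so its values have a fixed law.

Suppose next that the gate is in a refresh. It reveals a function of one outer share and of the four fresh bits. These bits are uniform and independent of the outer sharings, because the sharing on the core side is. Finally, in a source tile the gate reveals one outer share.

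Thus a non-leaking old gate requires at most one share. On a wire with no leaking end, at most two of the five shares are required, and they are independent fair bits. On a wire with a leaking end, the value is known and we sample the whole sharing. We then sample the required interior values tile by tile, by enumeration. The values inside leaking parts are by then determined. □

**Proposition 2 (Embedding)** *For $\Gamma$ large enough and then $p$ small enough, one can construct in time polynomial in $n$ an HMRF on a square grid, with $\Gamma^{2^{J+1}}\le n\le\Gamma^{O(2^J)}$, which has the following properties up to an error $2^{-n}$ in total variation.*

1. *Each table bit and each ciphertext bit is carried by one site of detection probability 1. All other sites have detection probability $p$.*
2. *The payload bits have equally many copies, and together these occupy a fraction at least $1-2^{-h}$ of the grid.*
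3. *The observations at all sites of detection probability $p$ can be simulated in polynomial time by drawing a set of exposed nodes, independently of the evaluation, and consulting only the wires of their circuits. A node of level $j$ is exposed with probability at most $2^{-h-j}$.*

**Proof:** *Layout.* Draw the root, leaving a $\sqrt{M_J}\times\sqrt{M_J}$ array of empty squares for its children. Mask the drawing, with the other nodes as parts. Draw the children in their squares, mask the whole drawing again, and continue. The leaves are drawn last and are never masked. A node of level $j$ is masked $j$ times, so its cells end with side $c^j$. Each leaf also contains a payload square of side $\Gamma^3$.

To draw a node, give each of its $M_j2^{O(j)}$ wires a bounded number of private tracks, between or beside the empty squares. The final sides can therefore be taken to be
$$S_0=\Gamma^3+A,\qquad S_j=\sqrt{M_j}\,S_{j-1}+M_jA^j,$$
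where $A$ depends only on $h$. For $\Gamma\ge A$, the side of each empty square has room for its terminals.

Let $\ell_j=\Gamma^{2^j+j+2}$. Then $\ell_j=\sqrt{M_j}\,\ell_{j-1}$ and $M_j=\ell_j\Gamma^{-j}$, whence
$$S_J/\ell_J=1+A/\Gamma^3+\sum_{j=1}^J(A/\Gamma)^j .$$
The payload squares have total area $\ell_J^2$. This gives property 2 and the bounds on $n$.

*Potentials.* Every deterministic gate, including a crossing, is a planar circuit of AND and NOT gates [9]. Replace each cell by a patch of $c_1\times c_1$ sites, for a constant $c_1$. Copies and negations are enforced by penalties on edges, and unused sites are penalised unless they are 0. All sites of a payload square are copies of its bit. An AND gate uses a unit square with successive corners $x,y,z',z$ and the penalty
$$xy-2xz-2yz'+3z+3\cdot\mathbf 1[z\ne z'],$$
which vanishes if $z=z'=xy$ and is at least 1 otherwise. Finally, penalise $\phi(w)=0$.

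The maps of zero penalty correspond bijectively to the evaluations with $\phi(w)=1$. Give each map the weight $4^{-n\cdot\text{penalty}}$. All other maps then have total probability at most $2^{-n}$. Choose the detection probabilities as in property 1.

*Exposure.* At a site of detection probability $p$, write $Y_i=X_i\zeta_i$, with independent $\zeta_i\sim\mathrm{Bernoulli}(p)$. Say that a cell leaks if $\zeta_i=1$ at one of these sites in its patch. Cells leak independently, with probability at most $p_0=c_1^2p$.

Undo the maskings one at a time with Proposition 1. Leaks remain independent, and after $j$ steps a drawn gate leaks with probability at most $p_j$, where $p_{j+1}=c^4p_j^2$. Hence $p_j\le(c^4p_0)^{2^j}$. A node of level $j$ is exposed if one of its cells leaks at that point. It has at most $S_j^2\le\Gamma^{O(2^j)}$ cells, so property 3 holds for $p$ small enough, independently of $J$. □

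### 3.3 Inapproximability

Set $K=2^{1-h}T$. This is at least $\beta n$ for a constant $\beta>0$.

**Proposition 3 (A good policy exists)** $U_J^*(K)\ge1-2^{-h}-2^{-n}$.

**Proof:** The index $d^*$ is determined by the instance, so a policy may use it. In the first stage, read all ciphertexts and the rows selected by the root. This gives the keys of level $J-1$. Each further stage reads the selected rows of the next level, and after $J$ stages all payload bits are known. The rows cost at most $T\sum_{j\ge1}1/N_j=2^{-h}T$ visits. The ciphertexts cost at most $2a_0T/q_1\le2^{-h}T$. □

We now show that any policy which does appreciably better than guessing gives away information about $d^*$. Put $\tau=2^{-h/2}$ and $\rho=2\tau/\delta$, with $h$ large enough that $\rho\le1/2$.

**Proposition 4 (Extraction)** *Let $\pi$ have budget $K$ and any number of stages. With one run of $\pi$ and polynomial additional time, and without knowing $w^*$, one can draw a set $L\subseteq[N_J]$ such that $|L|\le\rho N_J$ and*
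$$U(\pi)\le\tfrac12+O(\rho)+P(d^*\in L),$$
*where the implied constant is absolute.*

**Proof:** We work with the law described in Proposition 2. Choose a uniform payload site, and let $v_0,\dots,v_J$ be the path from its leaf to the root. By property 2, it suffices to bound the probability that $\pi$ restores this site correctly.

*Stopping.* A table bit is *seen* if $\pi$ has read it or if it belongs to the table of an exposed node. The expected final fraction of seen bits is at most $2^{1-h}+\sum_{j\ge0}2^{-h-j}=4\tau^2$.

Stop the run just before more than a fraction $\tau$ of the table of some $v_j$ becomes seen, and guess 0 in that case. If the exposed nodes alone exceed this limit, stop at the outset and put $L=\emptyset$. In the unstopped run, the maximal nodes exceeding the limit have disjoint tables, of total length at most $1/\tau$ times the number of seen bits. The leaf is uniform, so the probability of stopping is at most $4\tau$.

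A run stopped at the outset guesses correctly with probability $1/2$. From now on we consider the other runs, in which no $v_j$ is exposed.

*An ideal experiment.* Replace the ciphertexts of $v_1,\dots,v_J$ by independent uniform strings, also where they pass through exposed nodes, and keep the stopping rule. The run now uses neither $w^*$ nor any key on the path. It can therefore be simulated, and its guess is correct with probability $1/2$.

At the end of the run, call a bit of the table of $v_j$ *dirty for $v_j$* if it is seen or lies in a row selected by a strict descendant of $v_j$. The dirty fraction is at most $\tau+2^{-h}\le2\tau$. A row of $v_j$ is *spoilt* if more than a fraction $\delta$ of its sectors are entirely dirty. At most a fraction $\rho$ of the rows is spoilt. Say that $v_j$ *fails* if all its selected rows are spoilt.

For $1\le j<J$, the key of $v_j$ is independent of its dirty set. If $\rho_u$ is the spoilt fraction among the rows $(u,\cdot)$, then $v_j$ fails with conditional probability $\prod_u\rho_u\le\rho^{N_j}$, by the inequality of arithmetic and geometric means. These bounds sum to at most $\rho$.

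Let $L$ be the set of indices $d$ for which all the root's rows $(u,d)$ are spoilt. Then $|L|\le\rho N_J$, and the root fails exactly when $d^*\in L$.

*Comparison.* Fix all keys and the coins of the policy and of the simulator. An *outcome* specifies the ciphertexts on the path, and the values of the table bits which are seen or selected by nodes off the path. These data determine the run and whether a failure occurs. In the ideal experiment, an outcome specifying $k$ bits has probability $2^{-k}$.

Take an outcome without failure. Every $v_j$ with $j\ge1$ has a selected row which is not spoilt. By the rank property of $\mathbf G_{P_j}$, its pad is a surjective affine function of the bits which are not dirty for $v_j$, whatever the other bits are. These non-dirty bits are not among the specified table bits, and the pads of $v_1,\dots,v_{j-1}$ do not involve them. By induction on $j$, the specified table bits and all coordinates of the pads on the path are linearly independent forms in the table. So the outcome has probability $2^{-k}$ in the real experiment as well.

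The two experiments thus differ in total variation by at most the ideal probability of failure, which is at most $\rho+P(d^*\in L)$. □

**Proof of Theorem 1(b):** Choose $h$ so that $\rho$ is a sufficiently small multiple of $\varepsilon$. Choose $\Gamma$ as in Proposition 2 and with $\log\log\Gamma\ge r_0$. Then $J\le\log\log n-r_0$, and Proposition 3 gives the first claim.

Suppose that an algorithm has value at least $1/2+\varepsilon$ on all these instances. Given a uniquely satisfiable $\phi$, take the least $J\ge1$ with $M_J\ge|\phi|$. Then $n$ is polynomial in $|\phi|$. We maintain at most $N_J/2$ strings, one of which is a prefix of $w^*$, starting from the empty string.

Extend each string by 0 and by 1, and build the instance for this list. By Proposition 4, $P(d^*\in L)\ge\varepsilon/2$. Draw polynomially many sets $L$, and keep the indices which appear with frequency at least $\varepsilon/4$. At most $4\rho N_J/\varepsilon\le N_J/2$ indices are kept, and $d^*$ is among them except with exponentially small probability. When the strings reach full length, test them in $\phi$.

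This solves uniquely satisfiable formulas with polynomially many runs of the algorithm. SAT has a randomised polynomial-time reduction to that problem [21]. A polynomial-time algorithm would give NP = RP, and a $2^{n^{o(1)}}$-time one would solve 3-SAT in randomised time $2^{m^{o(1)}}$. □

## 4 SAMPLING OPTIMISATION ALGORITHM

This section proves Theorem 1(a). Its notation is independent of that of Section 3. Let $\eta$ be a sufficiently small multiple of $\varepsilon^2$, with $1/\eta$ an integer.

### 4.1 Blocks and pilot samples

For $B\subseteq V$, let $\partial B$ be the set of neighbours of $B$ outside $B$. A planar graph on $m$ vertices can be split into components of size at most $b$ by removing $O(m/\sqrt b)$ vertices, in polynomial time [14]. Given size bounds with $b_{t+1}\ge4b_t$, apply this recursively, making the removed vertices singletons. We obtain partitions $\mathcal B_t$ of $V$, each refining the next, with
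$$|B|\le b_t\quad(B\in\mathcal B_t),\qquad\sum_{B\in\mathcal B_t}|\partial B|\le Dn/\sqrt{b_t},\tag{1}$$
where $D\ge1$ depends only on $\Delta$. We will use the indices $-N\le t\le r+1$. The blocks of $\mathcal B_t$ inside a block of $\mathcal B_{t+1}$ are its *children*.

Let $P_B^\xi$ be the law of $(X_B,Y_B)$ given $X_{\partial B}=\xi$. By the Markov property, further conditioning on variables outside $B$ does not change it. The algorithm knows neither $\xi$ nor its law, and uses the uniform mixture
$$Q_B=2^{-|\partial B|}\sum_\xi P_B^\xi .$$

A *record* $H=(\sigma,y_\sigma)$ lists visited sites and their observations. Given the record produced by a policy, and the coins of that policy, the law of the field is simply its law conditioned on $Y_\sigma=y_\sigma$.

**Proposition 5 (Pilot samples)** *Under $P_B^\xi$, let $H$ be produced by any policy in $B$. Let $F_1,\dots,F_k$ be disjoint subsets of $B$. For $I\subseteq[k]$, let $H_I$ be $H$ together with the observations on $\bigcup_{u\in I}F_u$. Let $d_u(I)$ be the total variation distance between the laws of $Y_{F_u}$ given $H_I$ under $P_B^\xi$ and under $Q_B$. If $I_s$ contains each index independently with probability $s$, then*
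$$\int_0^1\sum_u\mathbb E\,d_u(I_s\setminus\{u\})^2\,ds\le|\partial B| .$$

**Proof:** Identify a record with the event $Y_\sigma=y_\sigma$, and put
$$\Phi(I)=\mathbb E\ln\frac{P_B^\xi(H_I)}{Q_B(H_I)} .$$
For fixed coins, the possible records partition the observation space. So $\Phi(I)$ is an average of Kullback–Leibler divergences, and is nonnegative. The definition of $Q_B$ gives $\Phi(I)\le|\partial B|\ln2$.

For $u\notin I$, the chain rule and Pinsker's inequality give $\Phi(I\cup\{u\})-\Phi(I)\ge2\,\mathbb E\,d_u(I)^2$. It remains to integrate the identity
$$\frac{d}{ds}\mathbb E\,\Phi(I_s)=\sum_u\mathbb E\big[\Phi(I_s\cup\{u\})-\Phi(I_s\setminus\{u\})\big].\qquad\square$$

### 4.2 A local score for restorations

Proposition 5 concerns observations, whereas $U$ involves hidden values. We remove the latter by approximating $m_i=P(X_i=1|Y)$, the posterior given all $n$ observations.

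**Proposition 6 (Local score)** *There are $N$ and $b_{-N},\dots,b_0$, depending only on $\eta,\alpha,\Delta$, with the following property. For each site $i$, one can compute by local enumeration a function $f_i\in[0,1]$ of the observations in its $\mathcal B_0$-block, such that $\frac1n\sum_i\mathbb E|f_i-m_i|\le\eta$.*

**Proof:** Put $\tau=\eta^2/4$. If $|\theta_i(1|1)-\theta_i(1|0)|>1-\tau$, one of $Y_i$ and $1-Y_i$ has mean square error at most $\tau$, and we take it as $f_i$. Call the other sites *noisy*. For each of them there is a law $\nu_i$ with $\theta_i(\cdot|x)\ge\tau\nu_i$ for both values of $x$. Write $\|z\|^2=\frac1n\sum_{i\text{ noisy}}\mathbb E z_i^2$.

Let $F$ be the $\mathcal B_t$-block of $i$, and put $m_i^t=P(X_i=1|Y,X_{V\setminus F})$. This is a function of $(X_{\partial F},Y_F)$. The conditioning decreases with $t$ and always includes $Y$, so
$$\|X-m^t\|\le\|X-m\|,\qquad\sum_t\|m^{t+1}-m^t\|^2\le1.\tag{2}$$

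Fix $-N\le t<0$ and a constant $A$, and put $\bar s=A/\sqrt{b_{t+1}}$. Our choices will ensure $\bar s\le1$. In each $B\in\mathcal B_{t+1}$, draw $s$ uniformly from $[0,\bar s]$, and put each noisy site in a set $Z$ independently with probability $s$. For a noisy $i\in B$, let $g_i$ and $\tilde g_i$ be the probabilities of $X_i=1$ given $Y_{(B\setminus Z)\cup\{i\}}$, under $Q_B$ and under $P_B^{X_{\partial B}}$ respectively.

*Step 1: $g$ is close to $\tilde g$.* Apply Proposition 5 to the noisy singletons, with the other sites of $B$ as initial record, and restrict the integral to $[1-\bar s,1]$. Let $d_i$ be the distance between the two laws of $Y_i$ given $Y_{B\setminus(Z\cup\{i\})}$. By (1), $\frac1n\sum_i\mathbb E d_i^2\le D/A$.

By Definition 1, the two corresponding laws of $(X_i,Y_i)$ are within $d_i/\alpha$. When two joint laws are within $d$, their conditional laws given $Y_i$ are within $2d$ on average under either law. Hence
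$$\frac1n\sum_{i\text{ noisy}}\mathbb E|g_i-\tilde g_i|\le\frac2\alpha\sqrt{D/A}.$$

*Step 2: deleting $Z$ costs little.* Obtain $Y'_B$ from $Y_B$ by redrawing the entries in $Z$ from the laws $\nu_i$. Let $\mu_i^t$ and $\mu_i^{t+1}$ be the functions $m_i^t$ and $m_i^{t+1}$ evaluated with $Y'_B$ in place of $Y_B$. The estimator $\mu_i^{t+1}$ uses only the data defining $\tilde g_i$ and independent coins. Since conditional expectation minimises square error, $\|X-\tilde g\|\le\|X-\mu^{t+1}\|$.

Given $X$ and $s$, the entries of $Y'_B$ are independent. A noisy entry has law $(1-s)\theta_i+s\nu_i$, whose $\chi^2$-divergence from $\theta_i$ is at most $s^2/\tau$. The density of $(X,Y'_B)$ with respect to $(X,Y_B)$ thus has second moment at most $(1+\bar s^2/\tau)^{|B|}\le e^{A^2/\tau}$. By Cauchy–Schwarz,
$$\frac1n\sum_{i\text{ noisy}}\mathbb E|\mu_i^{t+1}-\mu_i^t|\le e^{A^2/\tau}\|m^{t+1}-m^t\| .$$
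Moreover, $\mu_i^t=m_i^t$ unless $Z$ meets $F$, which has probability at most $\bar sb_t$.

*Conclusion.* Square error is 2-Lipschitz on $[0,1]$, so the two steps and (2) give
$$\|X-g\|^2\le\|X-m\|^2+\frac4\alpha\sqrt{\frac DA}+2e^{A^2/\tau}\|m^{t+1}-m^t\|+\frac{2Ab_t}{\sqrt{b_{t+1}}}.$$
By (2), the average of $\|m^{t+1}-m^t\|$ over the $N$ values of $t$ is at most $N^{-1/2}$. Choose $A$, then $N$, then the $b_t$, so that each of the three error terms has average at most $\tau$.

Let $f_i$ be the average of $g_i$ over $t$ and $Z$. By convexity, the mean square error of $f$ over all sites exceeds that of $m$ by at most $4\tau=\eta^2$. This excess equals $\frac1n\sum_i\mathbb E(f_i-m_i)^2$. □

Define the *score* of a restoration on a block $B$ by
$$R_B=\sum_{i\in B}\big(\hat x_if_i+(1-\hat x_i)(1-f_i)\big).$$
A policy uses only $Y$ and its own coins. Conditioning on these shows that every policy $\pi$ satisfies
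$$|U(\pi)-\mathbb E R_V/n|\le\eta.\tag{3}$$

### 4.3 The recursive pilot algorithm

We first replace the budget by a price $\lambda\in[0,\Lambda]$ per newly visited site, where $\Lambda=1/\eta$. The *payoff* in $B$ is $R_B$ minus the price of the visits in $B$. For $t\ge0$, set
$$s_t=\eta^22^{-t}/12,\qquad b_{t+1}=\lceil Db_t/s_t^3\rceil^2.\tag{4}$$
Then $\log b_{t+1}\le2\log b_t+O(t+1)$, so $\log b_t=O(2^t)$.

For $B\in\mathcal B_{t+1}$ with $0\le t\le r$, the policy $\mathcal A_B^\lambda$ starts from any record $H$ in $B$ and proceeds as follows.

1. *Pilot.* Draw $s$ uniformly from $[0,s_t]$. Visit each child of $B$ entirely, independently with probability $s$. Call the enlarged record $H^+$.
2. If $t=0$, return the restoration which maximises the expected score under $Q_B(\cdot|H^+)$.
3. If $t\ge1$, visit a set $\sigma\subseteq B$, then run $\mathcal A_F^\lambda$ in every child $F$, starting from the record in $F$. Choose $\sigma$ to maximise the expected payoff of doing so under $Q_B(\cdot|H^+)$.

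The pilots of the children do not depend on any observation, so they are visited in the same stage as $\sigma$. By induction, $\mathcal A_B^\lambda$ uses $t+1$ stages. Its decisions can be tabulated by enumerating records, maps, observations and boundary values. This takes $2^{O(\Delta b_{t+1})}$ times a fixed polynomial in the input size.

Put $e(F)=0$ for $F\in\mathcal B_0$, and for $B\in\mathcal B_{t+1}$ put
$$e(B)=\sum_{F\text{ child of }B}e(F)+\Lambda s_t|B|+2(1+\Lambda)\sqrt{b_t|B||\partial B|/s_t}.$$
By Cauchy–Schwarz, (1) and (4), the square roots sum to at most $s_tn$ over $\mathcal B_{t+1}$. Therefore
$$\sum_{B\in\mathcal B_{r+1}}e(B)\le5\Lambda n\sum_{t\ge0}s_t\le\eta n.\tag{5}$$

**Proposition 7 (Local near-optimality)** *Let $B\in\mathcal B_{t+1}$ and let $\xi$ be arbitrary. Under $P_B^\xi$, let $\pi$ be a policy in $B$ which produces a record $H$, in any number of stages and free of charge, and then performs $t$ further stages and a restoration. Replacing everything after $H$ by $\mathcal A_B^\lambda$ lowers the expected payoff by at most $e(B)$.*

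**Proof:** We use induction on $t$. The pilot has expected price at most $\Lambda s_t|B|$. Give it to $\pi$ for free, without changing the decisions of $\pi$. This can only increase the payoff of $\pi$.

Call *decision* the restoration if $t=0$, and the set $\sigma$ if $t\ge1$. For a decision $a$ and a child $F$, let $W_F(a,H^+,Y_F)$ be the payoff collected in $F$ in step 2 or 3, averaged over the coins of $\mathcal A_F^\lambda$ when $t\ge1$. It lies in $[-\Lambda|F|,|F|]$. Let $a^\pi$ be the first decision of $\pi$ after $H$. We claim that the expected payoff of $\pi$ is at most
$$\mathbb E\sum_FW_F(a^\pi,H^+,Y_F)+\sum_Fe(F).\tag{6}$$

This is immediate for $t=0$. For $t\ge1$, fix a child $F$ and condition on all hidden and observed variables outside it. The law in $F$ becomes $P_F^{\xi'}$ for some $\xi'$. Visits outside $F$ now have fixed answers, so $\pi$ induces a policy in $F$. That policy produces the part of $H^+$ and of the sample $a^\pi$ lying in $F$, and then has $t-1$ stages left. Applying the induction hypothesis and summing over $F$ gives (6).

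Let $d_F$ be the distance between the laws of $Y_F$ given $H^+$ under $P_B^\xi$ and under $Q_B$. For every decision $a$, the two conditional expectations of $\sum_FW_F$ differ by at most $(1+\Lambda)\sum_F|F|d_F$. The decision which is best under $Q_B$ thus loses at most twice this amount against $a^\pi$.

Since $d_F=0$ for children in the pilot, Proposition 5 gives $\sum_F\mathbb E d_F^2\le|\partial B|/s_t$. Also $\sum_F|F|^2\le b_t|B|$. Hence $\mathbb E\sum_F|F|d_F\le\sqrt{b_t|B||\partial B|/s_t}$, which completes the induction. □

### 4.4 Meeting the budget

The right price may depend on the hidden map, so it is estimated during the first stage.

**Proof of Theorem 1(a):** Put $b=b_{r+1}$. If $n<b\eta^{-10}$, compute an optimal $r$-stage policy by dynamic programming over records, with $r2^{O(n)}$ operations. This is within the time bound. Assume now that $n\ge b\eta^{-10}$, and consider the blocks of $\mathcal B_{r+1}$.

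*Choice of prices.* Draw the coins of the policies $\mathcal A_B^\lambda$ in advance, independently for different blocks and identically for all $\lambda\in\{0,\eta,2\eta,\dots,\Lambda\}$. Let $c_B(\lambda)$ be the number of visits made by $\mathcal A_B^\lambda$ from the empty record.

Make each block a *test block* independently with probability $\eta^2$. The first stage visits the test blocks entirely, together with the first pilots of the other blocks, which do not depend on $\lambda$. We can then compute
$$\hat c(\lambda)=\eta^{-2}\sum_{B\text{ test}}c_B(\lambda).$$
Each remaining block runs $\mathcal A_B^{\lambda_B}$, where:

- (i) if $\hat c(0)\le K$, all $\lambda_B$ equal 0;
- (ii) if $\hat c(\lambda)>K$ for all $\lambda$, all $\lambda_B$ equal $\Lambda$;
- (iii) otherwise, take $\lambda$ with $\hat c(\lambda-\eta)>K\ge\hat c(\lambda)$, and draw the $\lambda_B$ independently from $\{\lambda-\eta,\lambda\}$, so that the mean of $\hat c(\lambda_B)$ is $K$.

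Test blocks are restored arbitrarily. Below, sums range over the other blocks, and $c=\sum_Bc_B(\lambda_B)$.

*Concentration.* Conditionally on $Y$ and on the earlier draws, each $\hat c(\lambda)$, the number of test sites, and $c$ are sums of independent terms, with variance at most $bn/\eta^2$. There are $O(\eta^{-2})$ such sums. By Chebyshev's inequality, all are within $\eta^2n$ of their conditional means, except with probability $O(\eta^2)$. Outside this event,
$$c\le K+O(\eta^2n)\ \text{ in cases (i), (iii)},\qquad c\ge K-O(\eta^2n)\ \text{ in cases (ii), (iii)}.\tag{7}$$

*Value.* Let $\pi$ be an optimal $r$-stage policy, with score $R_B^\pi$ and $c_B^\pi$ visits in $B$. The price $\lambda_B$ depends only on observations outside $B$ and on coins which $\mathcal A_B^{\lambda_B}$ does not use. Condition on these and on $X_{V\setminus B}$. Then $\pi$ induces an $r$-stage policy in $B$, and Proposition 7 applies. With (5), we obtain
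$$\mathbb E\sum_BR_B\ge\mathbb E\sum_BR_B^\pi+\mathbb E\sum_B\lambda_B\big(c_B(\lambda_B)-c_B^\pi\big)-\eta n .$$
We have $\sum_Bc_B^\pi\le K$, and the prices are at most $\Lambda$ and differ by at most $\eta$. By (7), the last sum is at least $-O(\eta n)$ in all three cases. On the exceptional event it is at least $-\Lambda n$, which also contributes $-O(\eta n)$ to the expectation. Test blocks contain $\eta^2n$ sites on average. By (3), the policy defined so far has value at least $U_r^*(K)-O(\eta)$.

*Budget.* Apply Proposition 7 at price $\Lambda$ to a policy which visits nothing. It gives $\Lambda\,\mathbb E\,\hat c(\Lambda)\le(1+\eta)n$. Since $K\ge\varepsilon n$, case (ii) has probability at most $2\eta/\varepsilon$.

Now leave each non-test block entirely unvisited, independently with probability $\eta$. This lowers the value by at most $\eta$. By (7) and one more use of Chebyshev's inequality, the total number of visits is at most
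$$(1-\eta)K+O(\eta^2n)\le K,$$
except with probability $O(\eta/\varepsilon)$. If a stage would exceed the budget, stop and return any map.

The final policy always respects the budget, uses $r+1$ stages, and loses $O(\eta/\varepsilon)\le\varepsilon$ against $U_r^*(K)$. Its running time follows from $\log b=O(2^r)$. □

## 5 CONCLUDING REMARKS, RELATED AND FUTURE WORK

For binary maps on planar graphs of bounded degree, every fixed number of stages admits a polynomial-time approximation scheme, however strong the correlations are. At $\log\log n-O(1)$ stages, efficient policies can be almost no better than guessing, although nearly perfect policies exist. The hardness results of [18] concern general graphs and the probability of restoring the entire map. Theorem 1(b) holds on the grid, for an additive criterion, with every site observable.

Earlier guarantees for observation selection rest on other kinds of structure. Krause and Guestrin give exact algorithms for chains with reliable observations [13], and a constant-factor approximation for static information gain [12]. Adaptive submodularity gives constant-factor guarantees for adaptive policies [10], also with few stages [7], but the MPM criterion does not have this property in general. The planar approximation scheme of [8] optimises the score of a single assignment.

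The closest work on the algorithmic side is that of El Alaoui and Montanari [6]. They show that estimation on amenable graphs is asymptotically local when a small random fraction of the hidden values is revealed exactly, for almost every such fraction. They do not choose observations. Proposition 5 adapts their boundary-information argument, which goes back to the pinning method of [16]. Step 2 of Proposition 6 follows the Aizenman–Wehr idea of comparing bulk fluctuations with boundary effects [1], in a change-of-measure form similar to [5]. Pricing a shared budget is classical [22].

The pads of Section 3 are a variant of Maurer's randomised cipher [15]. Repeated masking against random leakage appears in [2], the encoding of hard problems in planar Ising models in [3], and the pruning of prefix lists in [17]. What is new here is the recursion across stages, together with a planar hierarchy of keys which shows that its rate is exact.

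Several questions remain. The constant $C$ is far too large for practical use, and the algorithm takes one more stage than the policies it competes with. The hard instances have very strong, non-attractive potentials, so the threshold might disappear for the attractive fields used in ecology. Finally, the results concern the MPM criterion, and the Most Probable Explanation criterion of [18] is not covered.
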